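# A short proof of Blackwell ε-optimality in finite Markov decision processes with partial observation

Claude

*Autonomous unpublished manuscript*

Rosenberg, Solan and Vieille proved that a Markov Decision Process with partial observation and finitely many states, actions and signals has a value, and has Blackwell ε-optimal strategies for every ε > 0.

We derive this theorem from one finite covering and one induction. The strategies obtained are pure. A further short argument recovers their result that, when there are no signals, the strategies can also be taken stationary.

## 1. Introduction

By a theorem of Blackwell [2], a decision maker who observes the state of a finite Markov Decision Process (MDP) has one strategy that is optimal for all discount factors near 1. Rosenberg, Solan and Vieille [11] showed that this survives, up to an arbitrary ε > 0, when only signals from a finite set are observed. The $n$-stage values and the discounted values then have a common limit, and a single strategy is ε-optimal for all long horizons and all discount factors near 1. In this paper we give an elementary proof of their theorem.

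Several proofs are known. The original one extracts good segments from optimal $n$-stage strategies, matches the laws of the posteriors at which these segments start by means of a discretization and a lottery, and passes to a limit strategy. It treats discounting through the Tauberian theorem of Lehrer and Sorin [7]. Renault [9] passes to a deterministic problem whose states are laws of posteriors, studies a two-parameter family of auxiliary values, and assembles a strategy from infinitely many blocks. Renault and Venel [10] use invariant measures and a new metric on laws of posteriors. All three proofs need randomization. Venel and Ziliotto [12] showed that pure strategies suffice, using invariant measures, a pathwise ergodic theorem and a junction lemma. Chatterjee, Saona and Ziliotto [4] built on that work to obtain finite memory. These later papers also contain extensions of the theorem that we do not address.

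Each of these proofs builds a good long-run strategy out of finite-horizon ones. We argue in the opposite direction. Let $w(x)$ be the best long-run payoff that pure strategies can secure from the distribution $x$. By definition, the expected average payoff of any pure strategy falls below $w(x)+\varepsilon$ at some stage. By compactness, this happens within a number of stages that depends neither on $x$ nor on the strategy. Since $w$ does not increase in expectation, the observation can be repeated from the posterior then reached. Hence no long finite horizon yields much more than $w(x)$, and the theorem follows. We need no topology on laws of posteriors, no ergodic or Tauberian theorem, and no result from the papers above.

The ingredients have precedents. The Lipschitz dependence of payoffs on the initial distribution is used in [11], and the continuity of a long-run value is a hypothesis in [12]. Functions that do not increase in expectation are the basic tool of Dubins and Savage [5]. Cutting time into short blocks with controlled averages is the device of Katznelson and Weiss [6]. It also appears in Lemma 3.4 of [9], the closest step in the earlier proofs, where the threshold is an auxiliary finite-horizon value. For uncontrolled deterministic systems, Alves, Araújo and Saussol [1] combine it with a finite covering. Our contribution is to run this argument on pairs made of a distribution and a pure strategy, with the function $w$ itself as the threshold.

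Section 2 states the results. Section 3 gives an example that locates the difficulty, and Section 4 collects elementary facts. The main theorem is proved in Section 5. Section 6 deals with stationarity in the absence of signals.

## 2. The model and the main results

We use the model of [11]. Write $\Delta(M)$ for the set of probability distributions on a finite set $M$, and regard $M$ as a subset of $\Delta(M)$. An *MDP with partial observation* consists of nonempty finite sets $\Omega$, $A$ and $S$ of states, actions and signals, a transition rule $q:\Omega\times A\to\Delta(S\times\Omega)$, and a payoff function $r:\Omega\times A\to\mathbf R$. We normalize payoffs so that $0\le r\le 1$.

The first state $\omega_1$ has a known distribution $x\in\Delta(\Omega)$. At stage $m$ the decision maker selects $a_m\in A$, after which $(s_m,\omega_{m+1})$ is drawn from $q(\omega_m,a_m)$. Only actions and signals are observed. A *history of length* $k\ge0$ is thus an element of $(A\times S)^k$, and $H$ denotes the set of all histories. A *strategy* is a map $\sigma:H\to\Delta(A)$. It is *pure* if its values lie in $A$. The set of pure strategies is $\Sigma=A^H$.

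The pair $(x,\sigma)$ determines a law $\mathbf P_{x,\sigma}$ on plays, with expectation $\mathbf E_{x,\sigma}$. For an integer $n\ge1$ and for $\lambda\in(0,1)$, put

$$
\gamma_n(x,\sigma)=\mathbf E_{x,\sigma}\Big[\frac1n\sum_{m=1}^n r(\omega_m,a_m)\Big],\qquad
\gamma_\lambda(x,\sigma)=\mathbf E_{x,\sigma}\Big[(1-\lambda)\sum_{m\ge1}\lambda^{m-1}r(\omega_m,a_m)\Big].
$$

Let $v_n(x)$ and $v_\lambda(x)$ be the suprema of these payoffs over all strategies, pure or not.

**DEFINITION 1.** The MDP has a *value* at $x$ if $v_n(x)$, as $n\to\infty$, and $v_\lambda(x)$, as $\lambda\to1$, converge to the same limit.

**DEFINITION 2.** A strategy $\sigma$ is *Blackwell ε-optimal* at $x$ if $\gamma_n(x,\sigma)\ge v_n(x)-\varepsilon$ for all sufficiently large $n$, and $\gamma_\lambda(x,\sigma)\ge v_\lambda(x)-\varepsilon$ for all $\lambda$ sufficiently close to 1.

Our candidate for the value is

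$$
w(x)=\sup_{\sigma\in\Sigma}\ \liminf_{n\to\infty}\gamma_n(x,\sigma).
$$

The first result is Theorem 1 of [11], with the improvement to pure strategies due to [12].

**THEOREM 1.** *Let $\Omega$, $A$ and $S$ be finite, and let $x\in\Delta(\Omega)$. The MDP has a value at $x$, equal to $w(x)$. For every $\varepsilon>0$, some pure strategy is Blackwell ε-optimal at $x$.*

A strategy is *stationary* if it depends on the history only through the posterior distribution of the current state. The second result is Theorem 2 of [11].

**THEOREM 2.** *Let $\Omega$ and $A$ be finite, and let $|S|=1$. For every $x\in\Delta(\Omega)$ and every $\varepsilon>0$, some pure stationary strategy is Blackwell ε-optimal at $x$.*

## 3. An example

With infinitely many states, $v_n$ need not converge to $w$. The following example is of a familiar kind (compare [7, 8]) and is not used in the proofs.

The states are $b_i$ and $c_i$, for $i\in\{0,1,\dots,\infty\}$, with the convention $\infty\pm1=\infty$. There are no signals. At $b_i$ the payoff is 0, and the decision maker chooses between moving to $b_{i+1}$ and moving to $c_i$. At $c_i$ with $i\ge1$, the payoff is 1 and the next state is $c_{i-1}$. The state $c_0$ is absorbing, with payoff 0.

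Every play from $b_0$ has a finite total payoff, so $w(b_0)=0$. On the other hand, going through $b_i$ and then $c_i$ earns $i$ in $2i+1$ stages, so $\limsup_n v_n(b_0)\ge1/2$.

The state space is compact in its natural topology, payoffs and transitions are continuous, and $w$ does not increase along plays. What fails is the continuity of $w$: one has $w(c_i)=0$ for finite $i$, while $w(c_\infty)=1$. Accordingly, for $\varepsilon<1$, the time needed for the average payoff from $c_i$ to fall below $w(c_i)+\varepsilon$ is unbounded in $i$. We will see that this cannot occur on $\Delta(\Omega)$ when $\Omega$ is finite.

## 4. Preliminaries

Let $h=(a_1,s_1,\dots,a_k,s_k)$, and let $h_m$ be its prefix of length $m-1$. By the rules of the process,

$$
\mathbf P_{x,\sigma}(h,\omega_1,\dots,\omega_{k+1})
=x(\omega_1)\prod_{m=1}^k\sigma(h_m)[a_m]\;q(s_m,\omega_{m+1}\mid\omega_m,a_m).
\tag{1}
$$

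We record two standard consequences.

First, $\gamma_n(x,\sigma)$ depends on $\sigma$ only through the finitely many vectors $\sigma(h)$ with $h$ of length less than $n$, and it is affine in each of them separately. These vectors can therefore be replaced by actions, one at a time, without lowering the payoff. Thus

$$
v_n(x)=\max_{\sigma\in\Sigma}\gamma_n(x,\sigma).
\tag{2}
$$

Second, fix $x$, $\sigma$ and $k\ge1$. Below, $\sum_h$ runs over the histories $h$ of length $k$ whose probability $p_h=\mathbf P_{x,\sigma}(h)$ is positive. For such $h$, let $y_h$ be the conditional law of $\omega_{k+1}$ given $h$, and let $\sigma^h$ be the continuation strategy $h'\mapsto\sigma(hh')$. By (1), $p_h$ and $y_h$ do not depend on how $\sigma$ plays after stage $k$. Also by (1), the play from stage $k+1$ on has conditional law $\mathbf P_{y_h,\sigma^h}$ given $h$. Hence, for $n>k$,

$$
n\gamma_n(x,\sigma)=k\gamma_k(x,\sigma)+\sum_h p_h\,(n-k)\,\gamma_{n-k}(y_h,\sigma^h).
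\tag{3}
$$

We need two properties of $w$.

**LEMMA 1.** *The function $w$ is continuous on $\Delta(\Omega)$.*

PROOF. Since $\gamma_n(x,\sigma)=\sum_\omega x(\omega)\gamma_n(\omega,\sigma)$ and payoffs lie in $[0,1]$, we have $|\gamma_n(x,\sigma)-\gamma_n(x',\sigma)|\le\|x-x'\|_1$. This bound is preserved by the lower limit in $n$ and by the supremum in $\sigma$. □

**LEMMA 2.** *For every $x\in\Delta(\Omega)$, $\sigma\in\Sigma$ and $k\ge1$, one has $\sum_h p_h\,w(y_h)\le w(x)$.*

PROOF. Let $\delta>0$. For each $h$ in the sum, choose $\tau_h\in\Sigma$ with $\liminf_n\gamma_n(y_h,\tau_h)\ge w(y_h)-\delta$. Let $\tau\in\Sigma$ follow $\sigma$ for $k$ stages, and then follow $\tau_h$ if $h$ has occurred. Apply (3) to $\tau$ and divide by $n$. As the sum is finite,

$$
w(x)\ge\liminf_n\gamma_n(x,\tau)\ge\sum_h p_h\liminf_n\gamma_n(y_h,\tau_h)\ge\sum_h p_h\,w(y_h)-\delta .
$$

Now let $\delta\to0$. □

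## 5. The general case

Theorem 1 rests on the following bound.

**PROPOSITION 1.** *For every $\varepsilon>0$ there is an integer $N$ such that*

$$
n\gamma_n(x,\sigma)\le n\big(w(x)+\varepsilon\big)+N
\qquad\text{for all } n\ge1,\ x\in\Delta(\Omega),\ \sigma\in\Sigma .
\tag{4}
$$

PROOF. Give $\Sigma=A^H$ the product topology, so that $\Delta(\Omega)\times\Sigma$ is compact. Each $\gamma_k$ is continuous on this space, because it is linear in $x$ and involves finitely many coordinates of $\sigma$. By Lemma 1, the sets

$$
U_k=\{(x,\sigma):\ \gamma_k(x,\sigma)<w(x)+\varepsilon\},\qquad k\ge1,
$$

are open. They cover $\Delta(\Omega)\times\Sigma$, since $\liminf_k\gamma_k(x,\sigma)\le w(x)$ by the definition of $w$. Choose $N$ such that $U_1,\dots,U_N$ already cover it.

We prove (4) by induction on $n$, for all pairs $(x,\sigma)$ at once. For $n\le N$ it holds because payoffs lie in $[0,1]$. Let $n>N$, and choose $k\le N$ with $(x,\sigma)\in U_k$. By (3) and the induction hypothesis, applied to each pair $(y_h,\sigma^h)$ with horizon $n-k$,

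$$
n\gamma_n(x,\sigma)\le k\big(w(x)+\varepsilon\big)+(n-k)\sum_h p_h\big(w(y_h)+\varepsilon\big)+N .
$$

By Lemma 2, the right-hand side is at most $n(w(x)+\varepsilon)+N$. □

PROOF OF THEOREM 1. By (2) and Proposition 1, $\limsup_n v_n(x)\le w(x)$. The definition of $w$ gives $\liminf_n v_n(x)\ge w(x)$. Hence $v_n(x)\to w(x)$.

For every strategy $\sigma$, exchanging the order of summation gives

$$
\gamma_\lambda(x,\sigma)=\sum_{n\ge1}\theta_n(\lambda)\,\gamma_n(x,\sigma),
\qquad\text{where }\ \theta_n(\lambda)=(1-\lambda)^2\,n\lambda^{n-1}.
\tag{5}
$$

The weights $\theta_n(\lambda)$ are nonnegative and sum to 1, and each tends to 0 as $\lambda\to1$. It follows that

$$
\limsup_{\lambda\to1}v_\lambda(x)\le\lim_{\lambda\to1}\sum_{n\ge1}\theta_n(\lambda)\,v_n(x)=w(x).
$$

Given $\varepsilon>0$, choose $\sigma\in\Sigma$ with $\liminf_n\gamma_n(x,\sigma)>w(x)-\varepsilon$. By (5) again,

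$$
\liminf_{\lambda\to1}\gamma_\lambda(x,\sigma)\ \ge\ \liminf_{n\to\infty}\gamma_n(x,\sigma)\ >\ w(x)-\varepsilon .
\tag{6}
$$

As $\varepsilon$ is arbitrary, $v_\lambda(x)\to w(x)$. Since both $v_n(x)$ and $v_\lambda(x)$ tend to $w(x)$, the strict inequality in (6) shows that $\sigma$ is Blackwell ε-optimal at $x$. □

COMMENT 1. The proof shows that *every* pure strategy $\sigma$ with $\liminf_n\gamma_n(x,\sigma)>w(x)-\varepsilon$ is Blackwell ε-optimal at $x$.

COMMENT 2. The functions $v_n$ and $v_\lambda$ are 1-Lipschitz on the compact set $\Delta(\Omega)$, by the argument of Lemma 1. Their convergence to $w$ is therefore uniform. The proof gives no rate, because $N$ comes from compactness.

## 6. The case of "no signals"

We now prove Theorem 2. In place of the case analysis of [11], we let the decision maker act greedily with respect to one function of the posterior. This function is the minimal initial credit from the theory of energy games; see, for example, [3].

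Assume $|S|=1$. A pure strategy then amounts to a sequence of actions. If the posterior is $y$ and the action is $a$, the expected payoff is $r(y,a)=\sum_\omega y(\omega)r(\omega,a)$, and the next posterior is $T(y,a)=\sum_\omega y(\omega)q(\omega,a)\in\Delta(\Omega)$.

PROOF OF THEOREM 2. Fix $x$ and $\varepsilon$, and let $c=w(x)-\varepsilon/2$. Put $d_0(y,\sigma)=0$ and $d_n(y,\sigma)=n(c-\gamma_n(y,\sigma))$ for $n\ge1$. Define

$$
D(y)=\inf_{\sigma\in\Sigma}\ \sup_{n\ge0}\ d_n(y,\sigma)\ \in[0,+\infty].
$$

Since $c<w(x)$, some $\sigma\in\Sigma$ satisfies $d_n(x,\sigma)\le0$ for all large $n$. Hence $D(x)<\infty$.

If $\sigma$ plays $a$ and then follows $\sigma'$, we have $d_{n+1}(y,\sigma)=c-r(y,a)+d_n(T(y,a),\sigma')$ for all $n\ge0$. Taking the supremum over $n$ and then the infimum over $\sigma$ yields

$$
D(y)\ \ge\ \min_{a\in A}\big\{c-r(y,a)+D(T(y,a))\big\}.
\tag{7}
$$

Let $f(y)$ be an action attaining this minimum. Let $\sigma_f$ be the pure stationary strategy that plays $f(y)$ at the posterior $y$. Its successive posteriors are $y_1=x$ and $y_{m+1}=T(y_m,f(y_m))$. Applying (7) at $y_1,\dots,y_n$ and using $D\ge0$, we get

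$$
D(x)\ \ge\ \sum_{m=1}^n\big(c-r(y_m,f(y_m))\big)+D(y_{n+1})\ \ge\ n\big(c-\gamma_n(x,\sigma_f)\big).
$$

Thus $\liminf_n\gamma_n(x,\sigma_f)\ge c>w(x)-\varepsilon$. By Comment 1, $\sigma_f$ is Blackwell ε-optimal at $x$. □
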